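\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cp}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thet}{\vartheta}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Every polytope has a self-concordant barrier whose central paths\\ can be followed in a strongly polynomial number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allamigeon, Gaubert and Vandame proved that path following takes exponentially many straight steps on a family of linear programs, for any self-concordant barriers whose complexity value stays bounded along the family. We show that this hypothesis cannot be removed. On every $n$-dimensional polytope we construct one self-concordant barrier such that, for every objective, some polygonal curve with $O(n^4)$ segments joins the analytic center to an optimal solution within a narrow neighborhood of the central path. The logarithm of the complexity value is at most $\mathrm{poly}(n)$ times the bit size of the coefficients, and this linear dependence is necessary. The result bounds the number of segments; it does not give a strongly polynomial algorithm to find them. The opposite holds when the central path parameter $\mu$ must vary affinely along each step, as in feasible primal-dual methods. On a suitable polytope with $2n$ inequalities, every barrier, whatever its complexity value, then has an objective whose whole central path requires $2^{n-1}$ steps.
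\end{abstract}

\section{Introduction}

Let $P\subset\R^n$ be an $n$-dimensional polytope, and let $f$ be a self-concordant barrier on its interior, with complexity value $\thet$. To minimize $\inp{c}{x}$ over $P$, an interior point method tracks the minimizer $\cp(\eta)$ of
\[
f_\eta(x):=\eta\inp{c}{x}+f(x)
\]
as $\eta$ increases. The curve $\cp$ is the \emph{central path}, and $\cp(0)$ is the \emph{analytic center}. The method moves along line segments within the neighborhoods
\[
\N_M(\eta):=\{x\in\interior P: f_\eta(x)-f_\eta(\cp(\eta))\le M\},\qquad \N_M:=\bigcup_{\eta\ge0}\N_M(\eta).
\]
For small $M$, these are the narrow neighborhoods in which Newton's method converges quadratically. A \emph{complete trajectory} is a polygonal curve from $\cp(0)$ to an optimal solution that lies in $\N_M$, its last point excepted. Its segments are called \emph{steps}.

Allamigeon, Gaubert and Vandame~\cite{AGV} studied the objective $x_n$ on the polytope $P_n(t)$ given by
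\[
\begin{gathered}
t^{-u_i}\sum_{j<i}x_j+t^{1-u_{i+1}}x_i\le\sum_{i<j<n}t^{-u_j}x_j+x_n+t^{-u_n}\qquad(1\le i<n),\\
x_1+\dots+x_n\le1,\qquad 0\le x_1\le\dots\le x_{n-1}\le t^{u_n}x_n,
\end{gathered}
\]
where $u_k:=3\cdot2^{k-2}-1$. They proved that $2^n-1$ steps are needed for large $t$. Their bound is geometric: it holds however the steps are chosen, and however costly the barrier is to evaluate. The only restriction on the barrier is that $\thet$ be bounded independently of $t$~\cite[Section~3]{AGV}.

It is tempting to regard this restriction as harmless, since the classical iteration bound $O(\sqrt\thet\log(\thet/\eps))$ only gets worse as $\thet$ grows. Whether it is harmless decides if self-concordance alone is an obstruction to strong polynomiality. A barrier that depends on $c$ could encode the solution, so we ask for one barrier per polytope, valid for all objectives.

\paragraph{Contributions.} Our main result is that the obstruction disappears, on every polytope, once $\thet$ may depend on the data.

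\begin{theorem}\label{th:main}
Let $P\subset\R^n$ be an $n$-dimensional polytope, and let $0<M\le1$. There is a self-concordant barrier on $\interior P$ for which every $c\in\R^n$ admits a complete trajectory with $O(n^4/\sqrt M)$ steps. If $P$ is defined by inequalities with integer data of absolute value at most $2^L$, where $L\ge1$, then
\[
\log\thet=O\big(n^4(L+\log n)+n\log(1/M)\big).
\]
\end{theorem}

The number of steps does not depend on the number of facets, on the coefficients, or on a target accuracy. It cannot be reduced below $n$ (Corollary~\ref{cor:cube}). The barrier is the Legendre transform of an explicit function with one term for each face of $P$, and we make no claim that it is cheap to evaluate.

The next statement shows that a large complexity value is unavoidable.

\begin{theorem}\label{th:threshold}
Let $n\ge2$ and $M>0$.
\begin{enumerate}
\item[(i)] There is $a=a(n,M)$ such that, for every barrier on $P_n(t)$ with $\thet\le t/a$, every complete trajectory for the objective $x_n$ has at least $2^{n-1}$ steps.
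\item[(ii)] Let $1\le p<2^{n-1}$. For arbitrarily large $L$, there is a linear program over an $n$-dimensional polytope, with integer data bounded by $2^L$, on which any barrier admitting a complete trajectory with at most $p$ steps has $\log_2\thet\ge L/(6p)$.
\end{enumerate}
\end{theorem}

Thus an exponential lower bound on $P_n(t)$ persists up to $\thet=t/a$, and fails, for large integers $t$, at $\thet=t^{O(n^42^n)}$. Part~(ii) shows that the bound on $\log\thet$ in Theorem~\ref{th:main} is optimal for large $n$ and $L$, up to a factor polynomial in $n$.

For one important class of methods the restriction on $\thet$ \emph{can} be removed. A \emph{synchronized trajectory} is a polygonal curve in $\interior P\times\R_{>0}$ all of whose points $(x,\mu)$ satisfy $x\in\N_M(1/\mu)$. Feasible primal-dual methods that keep the usual functional proximity measure bounded produce such trajectories (Section~\ref{sec:sync}).

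\begin{theorem}\label{th:sync}
Let $n\ge2$ and $M>0$, and let $t$ be large enough in terms of $n$ and $M$ alone. For every self-concordant barrier on $P_n(t)$, there are an objective $c$ and numbers $\mu_0>\mu_1>0$ such that every synchronized trajectory from $\mu\ge\mu_0$ to $\mu\le\mu_1$ has at least $2^{n-1}$ steps.
\end{theorem}

In particular, for the barrier of Theorem~\ref{th:main} on $P_n(t)$, there is an exponential gap between the worst-case numbers of steps of primal and of synchronized trajectories.

Let us describe the idea behind Theorem~\ref{th:main}. We place a small Euclidean ball at the center of each face, and attach to it a large reward that increases with the dimension of the face. A central point is then, up to a small remainder, a convex combination of points of these balls. As $\eta$ grows, the objective overcomes the rewards, and the point moves from ball to ball along a single chain of faces. The remainder comes from an ordinary barrier, which is needed for self-concordance, and it may make exponentially many turns. However, if the rewards have order roughly $\Omega$, these turns take place at scale $1/\Omega$, whereas the curvature of the current ball gives the neighborhood a width of order $1/\sqrt\Omega$. The turns fit inside the neighborhood, and straight steps can ignore them.

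\paragraph{Related work.} The first exponential lower bound, for the logarithmic barrier, is due to Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ}. General barriers were treated in~\cite{AGV} and, for short-step methods, by Zong, Lee and Yue~\cite{ZLY}. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV} introduced straight line complexity, and gave an algorithm that matches the step count of any barrier up to a factor polynomial in the number of variables and in $\log\thet$. Theorem~\ref{th:main} shows that some dependence on $\thet$ is necessary there. Kaul and V\'egh~\cite{KV} recently extended the lower bound to Markov decision processes. All these lower bounds require control of $\thet$. A recent preprint~\cite{SP} announces a strongly polynomial algorithm for linear programming; our results neither use nor imply it.

Theorem~\ref{th:threshold} is a quantitative form of known arguments. The estimates of~\cite{ZLY} already allow $\thet$ to be a small power of $t$ for the family of~\cite{ABGJ}, and our proof follows the approach of~\cite{ADLNV,KV}. To our knowledge, Theorems~\ref{th:main} and~\ref{th:sync} are new. Our construction starts from the characteristic function of a cone, which was studied as a barrier by G\"uler~\cite{Guler} and by Bubeck and Eldan~\cite{BE}. Our chain of faces is analogous to the layers of Vavasis and Ye~\cite{VY}, and the division into steady and proportional terms in Section~\ref{sec:upper} is a form of the polarization of~\cite{ADLNV}. Deza, Nematollahi and Terlaky~\cite{DNT} used barriers of large complexity value, obtained from redundant constraints, for the opposite purpose of bending the central path.

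\paragraph{Outline.} Section~\ref{sec:barrier} constructs the barrier. Section~\ref{sec:expansion} describes its central paths up to a negligible error, and Section~\ref{sec:upper} proves Theorem~\ref{th:main}. The lower bounds are in Section~\ref{sec:lower}. Two technical lemmas are proved in the appendix.

\paragraph{General notation.} The Euclidean norm is $|\cdot|$. Faces are nonempty and include $P$ itself. We write $\A$ for the space of affine functions on $\R^n$, and $\hat x\in\A^*$ for the evaluation at $x$, identified with $(1,x)\in\R^{n+1}$. The \emph{mass} of $X\in\A^*$ is $\inp{1}{X}$, and a vector $w\in\R^n$ is identified with the element $(0,w)$ of mass zero. The cone generated by the $\hat x$ with $x\in P$ is $\widehat P$. Implied constants are absolute unless stated otherwise.

\section{A barrier built from the faces of the polytope}\label{sec:barrier}

A $C^3$ function $\phi$ on an open convex set is \emph{self-concordant} if its Hessian is positive definite, it tends to $+\infty$ at the boundary, and
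\begin{equation}\label{eq:sc}
|D^3\phi(y)[h,h,h]|\le2\,D^2\phi(y)[h,h]^{3/2}.
\end{equation}
The Hessian at $y$ defines a local norm $\|\cdot\|_y$, with dual norm $\|\cdot\|_y^*$. The function is a \emph{barrier} if its complexity value $\thet:=\sup_y(\|\nabla\phi(y)\|_y^*)^2$ is finite; in that case $\thet\ge1$. We use three standard facts about self-concordant functions; see~\cite[Chapter~2]{NN} or~\cite[Chapter~5]{Nesterov}.
\begin{enumerate}
\item[(S1)] If $\|h\|_y<1$, then $y+h$ lies in the domain.
\item[(S2)] If $\|\nabla\phi(y)\|_y^*\le\rho\le1/2$, then $\phi$ has a minimum, and $\phi(y)-\min\phi\le\rho^2$.
\item[(S3)] The Legendre transform of $\phi$ is finite exactly on the image of $\nabla\phi$, and is self-concordant there.
\end{enumerate}

\subsection{The dual function}

Rescale $P$ to have diameter $1$, and let $p_F$ be the centroid of the face $F$. By the classical inequality of Minkowski and Radon,
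\begin{equation}\label{eq:centroid}
\max_Fy\le(n+1)\,y(p_F)\qquad\text{for all $y\in\A$ nonnegative on $F$.}
\end{equation}
Fix a number $\kappa\ge n+1$ with the following properties.
\begin{enumerate}
\item[(K1)] Every face $F$ contains the ball of $\aff F$ with center $p_F$ and radius $2/\kappa$.
\item[(K2)] If $F$ is the smallest face containing a nonempty set $S$ of vertices, then $\max_Fy\le\kappa\max_Sy$ for all $y\in\A$ nonnegative on $P$.
\item[(K3)] There are at most $\kappa$ faces, and at most $\kappa$ \emph{flags}, that is, chains of faces $G_0\subset\dots\subset G_n$ with $\dim G_k=k$.
\end{enumerate}

\begin{lemma}\label{lem:kappa}
Such a number $\kappa$ exists. For integer data as in Theorem~\ref{th:main}, one can take $\log\kappa=O(n^2(L+\log n))$.
\end{lemma}

The proof is in the appendix. Let $B_F$ be the closed ball of $\aff F$ with center $p_F$ and radius $1/\kappa$. For a vertex, this is the vertex itself. By (K1),
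\begin{equation}\label{eq:half}
\tfrac12y(p_F)\le y\le\tfrac32y(p_F)\ \text{ on }B_F\qquad\text{for all $y\in\A$ nonnegative on $F$.}
\end{equation}
Let $y_F$ be the orthogonal projection of the gradient of $y$ onto the direction space of $F$. Define
\[
\Gamma_F(y):=-\log\big(y(p_F)^2-|y_F|^2/\kappa^2\big),\qquad
\Phi(y):=\log\int_{\widehat P}e^{-\inp{y}{X}}\,dX,
\]
for $y$ positive on $B_F$ and on $P$, respectively. The function $\Gamma_F$ is a linear pullback of the standard barrier of a Lorentz cone, so it is convex and satisfies~\eqref{eq:sc}. The function $\Phi$ is self-concordant~\cite[Section~2.1 and Lemma~2]{BE}. We denote its local norm by $|\cdot|_y$. Homogeneity gives $|y|_y^2=n+1$, and (S1) gives
\begin{equation}\label{eq:dikin}
|h(x)|\le|h|_y\,y(x)\qquad(h\in\A,\ x\in P).
\end{equation}

We choose the parameters
\[
\rho:=\sqrt M/2,\qquad K:=C_1n,\qquad R:=\kappa^{C_2n}/\rho,\qquad \Omega_F:=R^{\,n+2+\dim F}.
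\]
Here $C_1$ and $C_2$ are large absolute constants, and $C_2$ is chosen after all the others. The rewards $\Omega_F$ grow by a factor $R$ with each dimension, and the square root of the largest is $R$ times smaller than the smallest. Both facts will be used. Our dual function is
\[
\Psi(y):=K\Phi(y)+\sum_F\psi_F(y),\qquad \psi_F(y):=\Gamma_F(y-\Omega_F)-\Gamma_F(y),
\]
on the open convex set
\[
\Dom:=\{y\in\A: y>\Omega_F\text{ on }B_F\text{ for every face }F\}.
\]
The conditions at the vertices show that $y>R^{n+2}$ on $P$ for all $y\in\Dom$.

Write $y_F=|y_F|\,e$, with $e$ parallel to $F$ and $|e|\le1$. We call $b^\pm:=p_F\pm e/\kappa$ \emph{poles} of $B_F$ for $y$. They maximize and minimize $y$ on $B_F$, and a direct computation gives
\begin{equation}\label{eq:poles}
\Gamma_F(y)=-\sum_\pm\log y(b^\pm),\qquad
-\nabla\psi_F(y)=\sum_\pm\Big(\frac1{y(b^\pm)-\Omega_F}-\frac1{y(b^\pm)}\Big)\hat b^\pm .
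\end{equation}
In particular $\psi_F\ge0$, and $\Psi$ tends to $+\infty$ at the boundary of $\Dom$.

Although $\Psi$ has a term for each face, few of them matter at any given point. Call $F$ \emph{active} at $y\in\Dom$ if $y(p_F)\le\sqrt R\,\Omega_F$.

\begin{lemma}\label{lem:active}
At each $y\in\Dom$, at most one face of each dimension is active.
\end{lemma}

\begin{proof}
Suppose that $F\ne F'$ are active and have the same dimension. Let $G$ be the smallest face containing both. By~\eqref{eq:centroid} and (K2), $y\le\kappa^2\sqrt R\,\Omega_F$ on $G$. But $y(p_G)>\Omega_G\ge R\,\Omega_F$, which is impossible since $R\ge\kappa^4$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $y\in\Dom$, $h\in\A$ and $k\in\{2,3\}$. Then $|D^k\Gamma_F(y)[h,\dots,h]|=O(|h|_y^k)$. If $F$ is not active, then $|D^k\psi_F(y)[h,\dots,h]|=O(|h|_y^k/\sqrt R)$.
\end{lemma}

This follows from Cauchy's estimates; see the appendix. From now until the end of Section~\ref{sec:upper}, $\|\cdot\|_y$ denotes the local norm of $\Psi$.

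\begin{proposition}\label{prop:psi}
The function $\Psi$ is self-concordant on $\Dom$, and
\begin{equation}\label{eq:hessian}
\frac K2|h|_y^2\le\|h\|_y^2-\sum_{F\text{ active}}D^2\Gamma_F(y-\Omega_F)[h,h]\le2K|h|_y^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $y$, and subtract from $\Psi$ the function $K\Phi$ and the functions $\Gamma_F(\cdot-\Omega_F)$ with $F$ active at $y$. By Lemmas~\ref{lem:active} and~\ref{lem:cauchy} and by (K3), the $k$th derivative of what remains is at most $C_0n|h|_y^k$ in absolute value, for $k=2,3$ and an absolute constant $C_0$. Take $C_1\ge\max(2C_0,18)$. Then~\eqref{eq:hessian} holds, and
\[
|D^3\Psi(y)[h,h,h]|\le3K|h|_y^3+2\sum_{F\text{ active}}D^2\Gamma_F(y-\Omega_F)[h,h]^{3/2}.
\]
Since $3K\le2(K/2)^{3/2}$, the right-hand side is at most $2\|h\|_y^3$ by~\eqref{eq:hessian}.
\end{proof}

The third estimate of the next lemma expresses the effect of the curvature of the balls.

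\begin{lemma}\label{lem:norms}
Let $y\in\Dom$.
\begin{enumerate}
\item[(i)] If $x\in P$, then $\|\hat x\|_y^*\le y(x)/\sqrt n$.
\item[(ii)] If $b\in B_F$, then $\|\hat b\|_y^*\le y(b)-\Omega_F$.
\item[(iii)] If $F$ is active, with poles $b^\pm$, and $w\in\R^n$ is parallel to $F$ and orthogonal to $y_F$, then
\[
\|w\|_y^*\le\kappa\,|w|\sqrt{(y(b^-)-\Omega_F)(y(b^+)-\Omega_F)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from~\eqref{eq:dikin} and~\eqref{eq:hessian}, and (ii) follows from (S1) applied to $\Psi$.

For (iii), write $\Gamma_F(\cdot-\Omega_F)=-\log Q$, so that its second derivative is $(DQ/Q)^2-D^2Q/Q$. Let $h^\perp$ be the component of $h_F$ orthogonal to $y_F$. Subtracting $\inp{h^\perp}{\cdot-p_F}$ from $h$ leaves $DQ(y)[h]$ unchanged, and increases $D^2Q[h,h]$ by $2|h^\perp|^2/\kappa^2$. As $\Gamma_F$ is convex, \eqref{eq:hessian} gives $\|h\|_y^2\ge2|h^\perp|^2/(\kappa^2Q(y))$. Finally $|\inp{h}{w}|\le|h^\perp||w|$, and $Q(y)$ is the product under the square root.
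\end{proof}

\subsection{The barrier}

We define
\[
f(x):=\sup_{y\in\Dom}\big(-y(x)-\Psi(y)\big).
\]

\begin{proposition}\label{prop:barrier}
The function $f$ is finite exactly on $\interior P$, and is a self-concordant barrier there, with $\log\thet=O(n\log R)$. Moreover, if $y\in\Dom$ has linear part $\eta c$ and $x\in\R^n$ satisfies $\|\hat x+\nabla\Psi(y)\|_y^*\le\rho$, then $x\in\N_M(\eta)$.
\end{proposition}

\begin{proof}
Let $\Psi_*(X):=\sup_{y\in\Dom}(-\inp{y}{X}-\Psi(y))$. We have $\Psi(y)\ge K\Phi(y)\ge K\Phi(1)-K(n+1)\log\max_Py$, so $\Psi_*$ is finite on $\interior\widehat P$. Conversely, $-\nabla\Phi(y)\in\interior\widehat P$, and $-\nabla\psi_F(y)\in\widehat P$ by~\eqref{eq:poles}. By (S3), $\Psi_*$ is self-concordant with domain $\interior\widehat P$. Hence its restriction $f(x)=\Psi_*(\hat x)$ is self-concordant with domain $\interior P$.

Let $\hat x=-\nabla\Psi(y)$. The squared dual norm of $\nabla\Psi_*$ at $\hat x$ is $\|y\|_y^2$, and this bounds the squared dual norm of $\nabla f(x)$. All terms of $-\nabla\Psi(y)$ have nonnegative mass, and the total mass is $1$. Since $y\ge1$ on $P$, \eqref{eq:poles} gives $y(b^\pm)-\Omega_F\ge1/2$ for the poles of every face. By~\eqref{eq:hessian},
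\[
\|y\|_y^2\le2K(n+1)+\sum_{F\text{ active}}\sum_\pm\Big(\frac{y(b^\pm)}{y(b^\pm)-\Omega_F}\Big)^2=O(nR^{4n+4}).
\]

For the last claim, apply (S2) to $y'\mapsto\Psi(y')+y'(x)$. This shows that $f(x)$ is finite and that $f(x)+y(x)\le\rho^2-\Psi(y)$. By definition, $f(x')+y(x')\ge-\Psi(y)$ for every $x'$. Hence $f_\eta(x)-f_\eta(x')\le\rho^2\le M$.
\end{proof}

\section{An expansion of the central path}\label{sec:expansion}

Fix $c\ne0$, and let $g:=\inp{c}{\cdot}-\min_P\inp{c}{\cdot}$ be the optimality gap. We write $\delta$ for any quantity of absolute value at most $\kappa^{O(n)}/R$, where the implied constant does not depend on $C_2$. Its value may change from one occurrence to the next. For large $C_2$, every such quantity is an arbitrarily small fraction of $\rho$, uniformly in $c$ and $\eta$.

\subsection{A chain of faces and a dual curve}

Let $F_0$ be the optimal face, and set $\gamma_0:=0$. As long as $F_{i-1}\ne P$, choose a vertex outside $F_{i-1}$ with the smallest gap, and call this gap $\gamma_i$. Let $F_i$ be the smallest face containing $F_{i-1}$ and that vertex. This produces a chain $F_0\subsetneq\dots\subsetneq F_r=P$ with $r\le n$ and $\gamma_0<\gamma_1\le\dots\le\gamma_r$. The \emph{level} of a face $G$ is the least $i$ such that $G\subset F_i$. By construction and by (K2),
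\begin{equation}\label{eq:gaplevel}
\gamma_i\le\max_Gg\le\kappa\gamma_i\qquad\text{if $G$ has level $i$.}
\end{equation}

Let $b_i^\pm$ be the poles of $B_{F_i}$ for $g$, with $b_0^\pm:=p_{F_0}$. The letter $b$ ranges over this family of $2r+2$ points, and we set $\Omega_b:=\Omega_{F_i}$ for $b=b_i^\pm$. For each $\eta$, there is a unique number $z(\eta)$ such that
\begin{equation}\label{eq:z}
s_b(\eta):=z(\eta)+\eta g(b)-\Omega_b>0\ \text{ for all }b,\qquad\sum_b\frac1{s_b(\eta)}=1 .
\end{equation}
The epigraph of $z$ is the convex set on which all the $s_b$ are positive and $\sum_b1/s_b\le1$. Hence $z$ and the $s_b$ are convex and continuous. For $\eta\ge0$, put
\[
y_\eta:=z(\eta)+\eta g,\qquad Y_i:=z(\eta)+\eta\gamma_i .
\]
Note that $z(\eta)>\Omega_{F_0}>0$, and that the $b_i^\pm$ are also poles for $y_\eta$. From~\eqref{eq:centroid}, \eqref{eq:half} and~\eqref{eq:gaplevel} we get
\begin{equation}\label{eq:level}
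\frac{Y_i}{2\kappa}\le y_\eta\le\kappa Y_i\ \text{ on }B_G\quad\text{if $G$ has level $i$},\qquad\text{and}\qquad Y_i\ge\frac{\Omega_{F_i}}{\kappa},
\end{equation}
where the last inequality uses $y_\eta(b_i^-)>\Omega_{F_i}$.

\begin{lemma}\label{lem:offchain}
We have $y_\eta\in\Dom$, and $\|\nabla\psi_G(y_\eta)\|_{y_\eta}^*=\delta$ for every face $G$ outside the chain.
\end{lemma}

\begin{proof}
Such a face, if it has level $i$, is a proper face of $F_i$. By~\eqref{eq:level}, $y_\eta\ge R\,\Omega_G/(2\kappa^2)$ on $B_G$. Together with~\eqref{eq:z}, this gives $y_\eta\in\Dom$. By~\eqref{eq:poles} and Lemma~\ref{lem:norms}(ii), the norm in question is at most $2\Omega_G/\min_{B_G}y_\eta\le4\kappa^2/R$.
\end{proof}

We set $X(\eta):=-\nabla\Psi(y_\eta)$, and abbreviate $\|\cdot\|_{y_\eta}^*$ to $\|\cdot\|_\eta^*$. By Proposition~\ref{prop:barrier}, our task is to follow the curve $X$ within distance $\rho$ in these norms.

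\subsection{Phases}

The function $\zeta(\eta):=\max_i\big(\Omega_{F_i}-\eta g(b_i^-)\big)$ is convex and piecewise affine, and $\zeta\ge\Omega_{F_0}$. It divides $[0,\infty)$ into at most $n+1$ closed intervals, on each of which a fixed index $j$ attains the maximum. We call these intervals \emph{phases}. Since $g(b_i^-)>0$ for $i\ge1$, the unbounded phase has $j=0$, and the others have $j\ge1$.

Fix a phase, and write $F:=F_j$, $b_*:=b_j^-$ and $\beta:=g(b_*)$. On this phase, $s_{b_*}=z-\zeta$ is the smallest of the $s_b$. Thus~\eqref{eq:z}, \eqref{eq:half} and $\zeta>0$ give
\begin{equation}\label{eq:phase}
1\le s_{b_*}\le2n+2,\qquad \Omega_F\le y_\eta(p_F)\le4\Omega_F,\qquad\eta\beta\le\Omega_F .
\end{equation}
In particular, $F$ is active. If $F\ne P$, then~\eqref{eq:level} gives $Y_j\le8\kappa\Omega_F$ and $Y_{j+1}\ge R\,\Omega_F/\kappa$. Since $z\le Y_j$, we obtain
\begin{equation}\label{eq:outer}
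Y_j/Y_{j+1}=\delta,\qquad\text{and}\qquad \eta g=(1+\delta)\,y_\eta>\Omega_F\ \text{ on }B_G\quad\text{if $G$ has level above $j$.}
\end{equation}
This also shows that $\eta>0$ throughout the phase when $F\neq P$.

We say that $Z\in\A^*$ has \emph{weight} at most $W$ at $\eta$ if it is a finite sum $\sum_xa_x\hat x/y_\eta(x)$ with $x\in P$ and $\sum_x|a_x|\le W$. In that case, by Lemma~\ref{lem:norms}(i),
\begin{equation}\label{eq:weight}
\|Z\|_\eta^*\le W/\sqrt n,\qquad|\inp{1}{Z}|\le W/R^{n+2}.
\end{equation}

\begin{proposition}\label{prop:expansion}
On each phase,
\[
X(\eta)=\sum_b\frac{\hat b}{s_b(\eta)}+\frac V\eta+U(\eta)+E(\eta),\qquad\|E(\eta)\|_\eta^*=\delta,
\]
where the term $V/\eta$ is absent if $F=P$, and the following hold.
\begin{enumerate}
\item[(i)] The vector $V$ does not depend on $\eta$, and $V/\eta$ has weight $O(n^2)$ at $\eta$.
\item[(ii)] The map $U$ is continuous, and $U(\eta)$ has weight $O(n^2)$ at $\eta$, with a representation that uses only points of $F$.
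\item[(iii)] If $\eps\le1$ and $|\log(y_{\eta'}/y_\eta)|\le\eps/n$ on $F$, then $U(\eta')-U(\eta)$ has weight $O(n^2\eps)$ at $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $y=y_\eta$. The barycentric subdivision splits $\widehat P$ into simplicial cones, one for each flag $\mathbf G=(G_0,\dots,G_n)$, with generators $\hat p_{G_k}$. The integral of $e^{-\inp{y}{X}}$ over this cone is
\[
\pi(\mathbf G):=\frac1{y(p_{G_0})}\prod_{k=1}^n\frac{\dist(p_{G_k},\aff G_{k-1})}{y(p_{G_k})},
\]
and each of the distances lies in $[1/\kappa,1]$. Therefore
\begin{equation}\label{eq:flags}
-\nabla\Phi(y)=\mathbb E\sum_{k=0}^n\frac{\hat p_{G_k}}{y(p_{G_k})},
\end{equation}
where the flag is drawn with probability proportional to $\pi(\mathbf G)$.

Let $d:=\dim F$. We claim that $G_d\ne F$ with probability $\delta$. This is clear if $F=P$. Otherwise, let $i(k)$ be the least $i$ with $\dim F_i\ge k$. Every face of dimension $k$ has level at least $i(k)$, and equality holds along a flag containing all the $F_i$. By~\eqref{eq:level}, that flag has $\pi\ge\kappa^{-2n-1}\prod_kY_{i(k)}^{-1}$. If $G_d\ne F$, then $G_d$ has level at least $j+1$, whereas $i(d)=j$. Hence
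\[
\pi(\mathbf G)\le(2\kappa)^{n+1}\frac{Y_j}{Y_{j+1}}\prod_kY_{i(k)}^{-1}.
\]
The claim follows from~\eqref{eq:outer} and (K3).

Each summand in~\eqref{eq:flags} has dual norm at most $1$. Conditioning on $G_d=F$ therefore changes the expectation by a vector of norm $\delta$. After conditioning, the product form of $\pi$ makes the parts of the flag below and above $F$ independent. The law of the lower part depends only on the restriction of $y$ to $F$. Define
\[
U(\eta):=K\,\mathbb E\Big[\sum_{k\le d}\frac{\hat p_{G_k}}{y(p_{G_k})}\Bigm|G_d=F\Big]-\sum_{i\le j}\sum_\pm\frac{\hat b_i^\pm}{y(b_i^\pm)} .
\]
This satisfies (ii). Under the hypothesis of (iii), every probability and every denominator in this formula changes by a factor $1+O(\eps)$, which proves (iii).

Define $V$ by the same formula, with the sums taken over $k>d$ and $i>j$, and with $y$ replaced by $g$ both in the denominators and in the law of the upper part. All the faces involved have level above $j$. By~\eqref{eq:outer}, $V/\eta$ differs from the corresponding expression for $y$ by a vector of weight $\delta$, and (i) holds.

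The expansion now follows from~\eqref{eq:poles} for the faces of the chain, and from Lemma~\ref{lem:offchain} for the other faces.
\end{proof}

\section{An upper bound on the number of steps}\label{sec:upper}

We cut each phase into pieces on which $X$ stays close to a fixed plane of $\A^*$. Put $\eps:=\rho/(C_3n^{3/2})$, where $C_3$ is a large absolute constant.

We use the following observation. Suppose that a positive, continuous, quasiconvex function on an interval varies by a factor at most $\Lambda\ge2$, and let $0<\eps'\le1$. Then $O(\log\Lambda/\eps')$ cuts suffice to make its logarithm vary by at most $\eps'$ on each closed piece. Indeed, its sublevel sets are intervals, and we cut at their endpoints for a geometric sequence of levels. We call this \emph{freezing} the function with tolerance $\eps'$.

Split each bounded phase $[\eta^-,\eta^+]$ at its midpoint. Put $\tau:=\eta-\eta^-$ on the first half, and $\tau:=\eta^+-\eta$ on the second. The unbounded phase counts as a first half. A positive function $s$ is \emph{steady} on a piece if $\log s$ varies by at most $\eps$ there. It is \emph{proportional} if $\tau>0$ and $\log(s/\tau)$ varies by at most $\eps$.

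\begin{lemma}\label{lem:cut}
Let $\ell$ be affine and positive on a phase, and let $s$ be convex and continuous, with $\ell\le s\le(2n+2)\ell$. Each half of the phase can be cut into $O(\log(n+1)/\eps)$ pieces so that, on each piece, either $s$ is steady, or $s$ is proportional and $\ell\ge2\ell|_{\tau=0}$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_0+\ell_1\tau$. Since $\ell$ is positive on the whole phase, $\ell\ge\ell_0/2$ on the half. Where $\ell\le2\ell_0$, the function $s$ varies by a factor $O(n)$, and we freeze it. Where $\ell\ge2\ell_0$, we have $0<\ell_1\tau\le\ell\le2\ell_1\tau$. There $s/\tau$ is quasiconvex and varies by a factor $O(n)$, and we freeze it.
\end{proof}

\begin{proposition}\label{prop:lines}
The half-line $[0,\infty)$ can be cut into $O(n^4/\rho)$ closed intervals $J$, each carrying a continuous map $x_J\colon J\to\R^n$ whose image lies in a line, and such that $x_J(\eta)\in\N_M(\eta)$ for all $\eta\in J$.
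\end{proposition}

\begin{proof}
\emph{The cuts.} Fix a phase. The function $\ell_b:=1+\zeta+\eta g(b)-\Omega_b$ is affine on it and at least $1$. Since $s_b=\ell_b-1+s_{b_*}$, \eqref{eq:phase} gives $\ell_b\le s_b\le(2n+2)\ell_b$. Apply Lemma~\ref{lem:cut} to each pair $(\ell_b,s_b)$, and also to $\ell=s=\eta$ if $F\ne P$.

On the first half, we moreover freeze the convex functions $z$ and $z+\eta\max_Fg$ with tolerance $\eps/n$. The first varies by a factor at most $4$, because $\zeta\le z\le2\zeta$ and $\zeta$ is positive, affine and nonincreasing on the phase. The second equals $\max_Fy_\eta$, so it lies between $\Omega_F$ and $4(n+1)\Omega_F$.

Over all phases, this makes $O(n^2\log(n+1)/\eps)=O(n^4/\rho)$ pieces.

Fix a piece $J$ and a point $\eta_0\in J$, at which $\tau=\tau_0$. Replace each of the functions $s=s_b$ and $s=\eta$ by $s(\eta_0)$ in the first case of Lemma~\ref{lem:cut}, and by $s(\eta_0)\tau/\tau_0$ in the second. This turns $\sum_b\hat b/s_b+V/\eta$ into $Z_0+Z_1/\tau$, for fixed $Z_0,Z_1\in\A^*$. If the second case does not occur, then $Z_1=0$ and the term $Z_1/\tau$ is absent. Each term has changed by a factor $1+O(\eps)$. By Lemma~\ref{lem:norms}(ii), \eqref{eq:z}, \eqref{eq:weight} and Proposition~\ref{prop:expansion}, the vector $X'(\eta)=Z_0+Z_1/\tau+U(\eta)$ satisfies
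\begin{equation}\label{eq:goal}
\|X'(\eta)-X(\eta)\|_\eta^*=O(n^{3/2}\eps)+\delta,\qquad\inp{1}{X'(\eta)}=1+O(\eps)+\delta .
\end{equation}
We now modify the term $U(\eta)$ so that $X'$ takes its values in a fixed subspace of dimension at most $2$, while remaining continuous and satisfying~\eqref{eq:goal}.

\smallskip
\emph{Pieces in a first half.} For $x\in F$, the value $y_\eta(x)$ is a fixed convex combination of $z$ and $z+\eta\max_Fg$. So Proposition~\ref{prop:expansion}(iii) applies to $\eta$ and $\eta_0$. By~\eqref{eq:weight}, we may take
\[
X'(\eta):=\big(Z_0+U(\eta_0)\big)+Z_1/\tau .
\]

\smallskip
\emph{Pieces in a second half.} Here $\beta>0$. We first determine which terms contribute to $Z_1$. The term $V/\eta$ does not, because $\eta$ decreases with $\tau$. If $\hat b/s_b$ contributes, then $\ell_b\ge2\ell_b(\eta^+)$ on $J$, so the slope $\beta-g(b)$ of $\ell_b$ with respect to $\tau$ is positive. This excludes $b_j^\pm$, and by~\eqref{eq:phase} and~\eqref{eq:outer} it excludes $b_i^\pm$ for $i>j$. Hence $b\in F$ and $\Omega_b\le\Omega_F/R$. Furthermore, $g(b)\le\beta/2$. Otherwise, using $\eta^+\beta\le\Omega_F$ and $\tau\le\eta^+/2$, we would have
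\[
\ell_b(\eta^+)\ge\Omega_F-\Omega_b-\eta^+\beta/2>\Omega_F/4\ge(\beta-g(b))\,\tau,
\]
which contradicts $\ell_b\ge2\ell_b(\eta^+)$. It follows that $Z_1$ is a nonnegative multiple of $\hat x_*$, for some $x_*\in F$ with $g(x_*)\le\beta/2$. If $Z_1=0$, take $x_*:=p_{F_0}$.

Now decompose
\[
U(\eta)=\alpha(\eta)\,\hat x_*+\alpha'(\eta)\,\hat b_*+w(\eta),\qquad
\alpha:=\frac{\inp{\beta-g}{U}}{\beta-g(x_*)},\quad\alpha':=\inp{1}{U}-\alpha .
\]
Then $\inp{1}{w}=\inp{g}{w}=0$. Since $w$ is a combination of evaluations at points of $F$, it is a vector parallel to $F$ and orthogonal to $(y_\eta)_F=\eta g_F$.

By Proposition~\ref{prop:expansion}(ii), $U$ is a combination of evaluations at points of $F$ whose coefficients have total absolute value $O(n^2)/R^{n+2}$. By~\eqref{eq:centroid} and~\eqref{eq:half}, $0\le g\le2(n+1)\beta$ on $F$. As $P$ has diameter $1$, the numbers $|\alpha|$, $|\alpha'|$ and $|w|$ are all $O(n^3)/R^{n+2}$. Lemma~\ref{lem:norms} and~\eqref{eq:phase} now yield
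\[
\|\alpha'\hat b_*\|_\eta^*\le(2n+2)|\alpha'|=\delta,\qquad
\|w\|_\eta^*\le\kappa\,|w|\sqrt{(2n+2)\cdot6\Omega_F}=\delta,
\]
where the last equality holds because $\sqrt{\Omega_F}\le R^{n+1}$. We may therefore take
\[
X'(\eta):=Z_0+Z_1/\tau+\alpha(\eta)\,\hat x_*,
\]
which lies in the span of $Z_0$ and $\hat x_*$.

\smallskip
\emph{Normalization.} In both cases, define $x_J$ by $\hat x_J(\eta):=X'(\eta)/\inp{1}{X'(\eta)}$. This map is continuous, and its image lies in a line. Proposition~\ref{prop:expansion} gives $\|X(\eta)\|_\eta^*=O(n^{3/2})$. So~\eqref{eq:goal} implies
\[
\|\hat x_J(\eta)-X(\eta)\|_\eta^*=O(n^{3/2}\eps)+\delta .
\]
This is at most $\rho$ when $C_3$, and then $C_2$, are large enough. By Proposition~\ref{prop:barrier}, $x_J(\eta)\in\N_M(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The barrier $f$ does not depend on $c$. The bound on $\thet$ follows from Proposition~\ref{prop:barrier} and Lemma~\ref{lem:kappa}. The case $c=0$ is trivial, so let $c\ne0$ and apply Proposition~\ref{prop:lines}.

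For a bounded piece $J=[\eta_1,\eta_2]$, the intermediate value theorem shows that the segment from $x_J(\eta_1)$ to $x_J(\eta_2)$ lies in $x_J(J)\subset\N_M$. If two pieces $J,J'$ meet at $\eta$, the segment from $x_J(\eta)$ to $x_{J'}(\eta)$ lies in the convex set $\N_M(\eta)$. In the same way, one segment joins $\cp(0)$ to the first piece.

Let $J=[\eta_1,\infty)$ be the last piece. For every $x\in\interior P$, we have $\eta g(x_J(\eta))\le\eta g(x)+f(x)-\min f+M$. Hence $g(x_J(\eta))\to0$ as $\eta\to\infty$, and any limit point $x^*$ of $x_J$ at infinity is optimal. The segment from $x_J(\eta_1)$ to $x^*$ lies in $x_J(J)$, its last point excepted.

Together, these segments form a complete trajectory with two steps for each piece.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, $f$ is an arbitrary self-concordant barrier on $\interior P$, and $M>0$ is arbitrary.

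\subsection{Barriers with a small complexity value}

Put $H:=e^{M+1}$. The first part of the next lemma is the log-like property of~\cite[Section~2]{AGV}, applied to a single slack.

\begin{lemma}\label{lem:slack}
Let $s\in\A$ be positive on $\interior P$, and let $\eta\ge0$.
\begin{enumerate}
\item[(i)] If $x\in\N_M(\eta)$, then $1/H\le s(x)/s(\cp(\eta))\le H$.
\item[(ii)] If $x\in P$ and $\eta\inp{c}{x}\le\eta\inp{c}{\cp(\eta)}$, then $s(x)\le6\thet\,s(\cp(\eta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S1), the function $f_\eta+\log s$ is convex. Comparing it with its tangent at $\cp(\eta)$ shows that $q:=s(x)/s(\cp(\eta))$ satisfies $q-1-\log q\le M$. This implies (i).

By~\cite[Theorem~2.3.4]{Renegar}, every $x\in P$ with $\inp{\nabla f(x')}{x-x'}\ge0$ is within distance $4\thet+1$ of $x'$ in the local norm at $x'$. Taking $x'=\cp(\eta)$ and using (S1) gives $s(x)\le(4\thet+2)s(\cp(\eta))$, and (ii) follows.
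\end{proof}

Suppose now that $0\in P\subset\R_{\ge0}^n$ and $0\ne c\in\R_{\ge0}^n$. For $\gamma\ge0$, let
\[
h_i(\gamma):=\max\{x_i:x\in P,\ \inp{c}{x}\le\gamma\}.
\]
This is a coordinate of the max central path of~\cite{ADLNV}. It is nonnegative, concave and nondecreasing.

\begin{lemma}\label{lem:kink}
Let $\gamma>0$, $a_0\ge1$ and $t>12a_0H^2\thet$. Suppose that $h_i(t\gamma)\le a_0h_i(\gamma)$ and $h_i(\gamma/t)\le a_0h_i(\gamma)/t$. Then every polygonal curve in $\N_M$ going from objective value at least $t\gamma$ to objective value at most $\gamma/t$ has a breakpoint with value in $(\gamma/t,t\gamma)$.
\end{lemma}

\begin{proof}
Otherwise, a single segment contains points of values $t\gamma$ and $\gamma/t$. Its point $x$ of value $\gamma$ is a convex combination of these two, with coefficient $1/(t+1)$ on the first. Thus $x_i\le2a_0h_i(\gamma)/t$. On the other hand, $x\in\N_M(\eta)$ for some $\eta$. By concavity and Lemma~\ref{lem:slack},
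\[
h_i(\gamma)\le H\,h_i(\inp{c}{\cp(\eta)})\le6H\thet\,\cp(\eta)_i\le6H^2\thet\,x_i .
\]
Since $x_i>0$, this contradicts the assumption on $t$.
\end{proof}

\begin{corollary}\label{cor:cube}
For every self-concordant barrier on $[0,1]^n$, there is an objective for which every complete trajectory has at least $n$ steps.
\end{corollary}

\begin{proof}
Take $t>12H^2\thet$ and $c_i:=t^{2-2i}$, so that $h_i(\gamma)=\min(1,\gamma/c_i)$. By Lemma~\ref{lem:slack}(ii), $\inp{c}{\cp(0)}\ge1/t$. Lemma~\ref{lem:kink}, with $a_0=1$ and $\gamma=c_i$ for $i=2,\dots,n$, gives $n-1$ distinct breakpoints.
\end{proof}

For $P_n(t)$ with the objective $x_n$, we use the following results of~\cite[Section~5 and Appendix~C]{AGV}. The set $\log_tP_n(t)$ lies within Hausdorff distance $O(1/\log t)$ of a tropical polytope, with a constant depending on $n$. The largest first coordinate $\chi_n(\lambda)$ of a point of this tropical polytope whose last coordinate is at most $-\lambda$ is a $1$-Lipschitz function of $\lambda$. The function $\chi_2$ has slopes $0,-1,0,-1$ on the four unit intervals of $[0,4]$. For $n\ge3$ and $0\le\lambda\le2u_{n-1}=u_n-1$,
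\[
\chi_n(\lambda)=\chi_{n-1}(\lambda),\qquad\chi_n(\lambda+u_n+1)=\chi_{n-1}(\lambda)-u_{n-1}-1 .
\]

\begin{proposition}\label{prop:small}
For $n\ge2$, there is $a=a(n,M)$ such that the following holds for the objective $x_n$ and every barrier on $P_n(t)$ with $\thet\le t/a$. We have $\cp(0)_n\ge1/t$, and every polygonal curve in $\N_M$ going from $x_n\ge t^{-2}$ to $x_n\le t^{-2u_n}$ has at least $2^{n-1}$ segments. The same holds for the product of $P_n(t)$ with a cube $[0,1]^{n'}$.
\end{proposition}

\begin{proof}
Since $\thet\ge1$, taking $a$ large forces $t$ to be large. The maximum of $x_n$ is $1$, so the first claim follows from Lemma~\ref{lem:slack}(ii).

By the results just quoted, $h_1(t^{-\lambda})=\Theta(t^{\chi_n(\lambda)})$, with constants depending only on $n$. By induction, there are at least $2^{n-1}$ odd integers $\lambda\in[1,2u_n-1]$ such that $\chi_n$ has slope $0$ on $[\lambda-1,\lambda]$ and slope $-1$ on $[\lambda,\lambda+1]$. For each of them other than $1$, Lemma~\ref{lem:kink} applies with $\gamma=t^{-\lambda}$ and $a_0=a_0(n)$. This gives $2^{n-1}-1$ distinct breakpoints. Taking a product with a cube does not change $h_1$.
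\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
For (i), apply Proposition~\ref{prop:small} to the trajectory, stopped just before its end.

For (ii), let $k$ be the least integer with $2^{k-1}>p$, so that $2\le k\le n$ and $u_k\le3p$. Minimize $x_k$ over $P_k(t)\times[0,1]^{n-k}$, where $t$ is a large power of $2$. After clearing denominators, the data are integers bounded by $2^L$, where $L:=u_k\log_2t$. By Proposition~\ref{prop:small}, a trajectory with at most $p$ steps forces $\thet>t/a(k,M)\ge\sqrt t$. Hence $\log_2\thet\ge L/(6p)$.
\end{proof}

\subsection{Synchronized trajectories}\label{sec:sync}

We first explain why primal-dual trajectories are synchronized. Suppose that $P$ is an affine slice of a cone, and that $f$ is the restriction of a logarithmically homogeneous barrier $\mathsf F$ of degree $\nu$. Let $\mathsf F_*(s):=\sup_x(-\inp{s}{x}-\mathsf F(x))$. For a strictly feasible primal-dual pair $(x,s)$, set $\mu:=\inp{s}{x}/\nu$. The functional proximity measure~\cite{NT} equals $\mathsf F(x)+\mathsf F_*(s/\mu)+\inp{s}{x}/\mu$, and by Fenchel's inequality it is at least $f_{1/\mu}(x)-\min f_{1/\mu}$. Moreover, $\nu\mu$ is the duality gap, which is affine along feasible segments. So a feasible polygonal curve with proximity at most $M$ gives a synchronized trajectory with no more steps.

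For such trajectories, a large complexity value is itself costly.

\begin{proposition}\label{prop:log}
For every self-concordant barrier on $\interior P$, there are an objective $c$ and a number $\mu_0>1$ such that the number $p$ of steps of any synchronized trajectory from $\mu\ge\mu_0$ to $\mu\le1$ satisfies $\log\thet=O((M+1)p)$.
\end{proposition}

\begin{proof}
Choose $\bar x$ at which the squared dual norm of $\nabla f$ is at least $\thet/2$. Put $c:=-\nabla f(\bar x)$, so that $\bar x=\cp(1)$. By (S3), the function $\phi(\eta):=-\min f_\eta$ is self-concordant on $\R$. Let
\[
v:=-\phi'=\inp{c}{\cp(\eta)},\qquad\sigma:=\sqrt{\phi''},\qquad q:=1+\eta\sigma .
\]
For $\eta>0$, the number $\eta\sigma$ is the dual norm of $\nabla f(\cp(\eta))$. Thus $q\ge\sqrt{\thet/2}$ at $\eta=1$. Choose $\mu_0>1$ such that $q\le2$ for $0<\eta\le1/\mu_0$. With $m:=M+1$, it suffices to show that $q$ varies by a factor $e^{O(m)}$ along one step.

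Use the arc length $s$, defined by $ds=\sigma\,d\eta$, as the parameter. By~\eqref{eq:sc}, $1/\sigma$ is $1$-Lipschitz in $\eta$, so $s$ ranges over all of $\R$. We have
\[
\frac{d\eta}{ds}=\frac1\sigma,\qquad\frac{dv}{ds}=-\sigma,\qquad\Big|\frac{d\log\sigma}{ds}\Big|\le1,\qquad\text{and}\quad\Big|\frac{d\log q}{ds}\Big|\le1\ \text{ where }\eta>0 .
\]
We claim that
\begin{equation}\label{eq:bracket}
v(s+m)\le\inp{c}{x}\le v(s-m)\qquad\text{for all }x\in\N_M(\eta(s)).
\end{equation}
Let $s'=s\pm m$, $\eta=\eta(s)$ and $\eta'=\eta(s')$. From $-\phi(\eta')\le f_{\eta'}(x)\le M-\phi(\eta)+(\eta'-\eta)\inp{c}{x}$ we get
\begin{align*}
M+(\eta'-\eta)\big(\inp{c}{x}-v(s')\big)&\ge\phi(\eta)-\phi(\eta')-\phi'(\eta')(\eta-\eta')\\
&=\int_s^{s'}\!\!\int_{s_1}^{s'}\frac{\sigma(s_2)}{\sigma(s_1)}\,ds_2\,ds_1\ \ge\ m-1+e^{-m}\ \ge\ M,
\end{align*}
where we used $\sigma(s_2)/\sigma(s_1)\ge e^{-|s_2-s_1|}$. This proves~\eqref{eq:bracket}.

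Consider a step, and let $[s^-,s^+]$ be the range of $s$ along it. If $s^+-s^-\le3m$, we are done, since $\log q$ is $1$-Lipschitz. Otherwise $\mu=1/\eta$ is not constant on the step, and $\inp{c}{x}$ is an affine function of $\mu$, with some slope $\alpha$. Write $\asymp$ for equality up to a factor $e^{O(m)}$, and let $s\in[s^-,s^+-3m]$. By~\eqref{eq:bracket}, the decrease of $\inp{c}{x}$ between the parameters $s$ and $s+3m$ lies between $v(s+m)-v(s+2m)$ and $v(s-m)-v(s+4m)$. So it is $\asymp\sigma(s)$. Over the same interval, $\eta$ increases by some $\Delta\asymp1/\sigma(s)$, and $\mu$ decreases by $\Delta/(\eta(\eta+\Delta))$. Therefore
\[
\alpha\asymp\eta\sigma(\eta\sigma+1)=q(q-1),\qquad\text{and so}\qquad q(s)^2\asymp1+\alpha .
\]
The slope $\alpha$ does not depend on $s$. Thus $q$ varies by a factor $e^{O(m)}$ on $[s^-,s^+-3m]$, and by the Lipschitz bound on all of $[s^-,s^+]$.
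\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sync}]
Let $a$ be as in Proposition~\ref{prop:small}. If $\thet>t/a$, then Proposition~\ref{prop:log} gives an objective for which $\Omega(\log(t/a)/(M+1))$ steps are needed. This is at least $2^{n-1}$ when $t$ is large in terms of $n$ and $M$.

If $\thet\le t/a$, take the objective $x_n$. We have $\cp(0)_n\ge1/t$, and $\cp(\eta)_n\to0$ as $\eta\to\infty$. Assume $t\ge2H$. By Lemma~\ref{lem:slack}(i), the points of $\N_M(1/\mu)$ satisfy $x_n\ge t^{-2}$ for all large $\mu$, and $x_n\le t^{-2u_n}$ for all small $\mu$. Proposition~\ref{prop:small} now applies to the projection of the trajectory onto $\R^n$.
\end{proof}

\section{Conclusion}

For primal trajectories, the exponential lower bound of~\cite{AGV} depends on the size of the complexity value: self-concordance alone is compatible with $O(n^4)$ steps on every polytope. For synchronized trajectories that cover the whole central path, no assumption on the complexity value is needed.

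For fixed $M\le1$, the best bound valid for all $n$-dimensional polytopes lies between $n$ and $O(n^4)$, and we have not tried to optimize the exponent. We do not know whether a barrier with this property can be evaluated efficiently, or whether a standard predictor-corrector rule can find comparably few steps.

\appendix

\section{Proofs of auxiliary statements}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Conditions (K1) and (K3) hold for all large $\kappa$. In (K2), the barycenter $q$ of $S$ lies in the relative interior of $F$. So there is $\theta>0$ such that $q+\theta(q-x)\in F$ for all $x\in F$. This gives $y(x)\le(1+1/\theta)\,y(q)\le(1+1/\theta)\max_Sy$. As there are finitely many sets $S$, a suitable $\kappa$ exists.

For integer data, we work with $P$ before rescaling, and let $s$ range over the slack functions of the inequalities. By Cramer's rule, some $\Lambda=2^{O(n(L+\log n))}$ bounds the diameter of $P$, all the numbers $|\nabla s|$ and $\max_Ps$, and $1/s(v)$ for every vertex $v$ with $s(v)>0$.

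If $s$ does not vanish identically on $F$, then $s(p_F)\ge1/((n+1)\Lambda)$ by~\eqref{eq:centroid}. After rescaling, $F$ therefore contains the ball of $\aff F$ with center $p_F$ and radius $1/((n+1)\Lambda^3)$.

In (K2) we may assume that $|S|\le n+1$, by passing to a subset that generates the same face. Then $s(q)\ge1/((n+1)\Lambda)$ for the same functions $s$, and $\theta=1/((n+1)\Lambda^2)$ is admissible.

Finally, there are $2^{O(nL)}$ distinct inequalities, and a flag is determined by a sequence of $n$ of them. Every face lies in a flag, so (K3) holds with $\log\kappa=O(n^2L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
We may assume that $|h|_y=1$, so that $|h|\le y$ on $P$ by~\eqref{eq:dikin}. Put $a:=y(p_F)$. Then $|h(p_F)|\le a$. Evaluating $y$ and $h$ at antipodal points of the ball in (K1) gives $|y_F|/\kappa\le a/2$ and $|h_F|/\kappa\le a/2$. Consider the polynomial
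\[
Q(\xi,\omega):=\big(a+\xi h(p_F)-\omega\big)^2-\big(|y_F|^2+2\xi\inp{y_F}{h_F}+\xi^2|h_F|^2\big)/\kappa^2,
\]
which satisfies $\Gamma_F(y+\xi h-\omega)=-\log Q(\xi,\omega)$ for small real arguments. For complex $\xi$ with $|\xi|\le1/20$, and for $0\le\omega\le a/20$, we have
\[
Q(0,0)\ge\tfrac34a^2,\qquad|Q(\xi,\omega)-Q(0,0)|\le\tfrac14a^2,\qquad|\partial_\omega Q(\xi,\omega)|\le3a .
\]
Hence $\log(Q(\xi,\omega)/Q(0,0))$ is holomorphic in $\xi$ and bounded by $1$ in modulus, and its derivative with respect to $\omega$ is bounded by $6/a$. Cauchy's estimates at $\omega=0$ give the first claim.

If $F$ is not active, then $\Omega_F\le a/\sqrt R\le a/20$. So $\psi_F(y+\xi h)=\log Q(\xi,0)-\log Q(\xi,\Omega_F)$ extends holomorphically to the same disc, where it is bounded by $6/\sqrt R$. Cauchy's estimates give the second claim.
\end{proof}

\end{document}
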